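\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ep}{\epsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\1}{\mathbf{1}}

\title{The optimal tail bound for non-decreasing processes\\ with linear drift and bounded jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a non-decreasing process that starts at $x>0$, has jumps of size at most $1$, and has at most linear drift. We find the largest possible probability that it ever reaches $y>1$ times the solution of the corresponding linear ODE. The answer is
$$\frac{1}{xy}\,\E\big[(G_x-xy)_+\,R(G_x-x-1)\big],$$
where $G_x$ is Gamma distributed with shape $x$ and $R$ is the renewal function of the uniform distribution on $[0,1]$. It is attained by a Yule process whose jumps are truncated at the barrier, and is asymptotic to $2\P(G_x>xy)$ as $xy\to\infty$. We also give the exact answer for each finite horizon. It follows that the constant $1/4$ in the exponent of Foxall's linear drift lemma can be raised to $0.7968\ldots$ and no further.
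\end{abstract}

\section{Introduction}\label{sec:intro}
In this article we solve the extremal problem behind the linear drift lemma of Foxall \cite[Lemma 1]{foxall}. That lemma concerns a non-decreasing process $X$ with jumps of size at most $c$ and drift at most $\ell(t)X_t$. With $m_t=\exp(\int_0^t\ell(s)ds)$, $Y_t=X_t/(X_0m_t)$ and $x=X_0/c$, it gives
\begin{equation}\label{eq:foxall}
\P(\sup_t Y_t\ge y)\le e^{-(y-2)x/4}\quad\hbox{for}\quad y\ge2.
\end{equation}
We show that for all $x>0$ and $y>1$, the smallest bound that depends only on $x$ and $y$ is
\begin{equation}\label{eq:headline}
\frac{1}{xy}\,\E\big[(G_x-xy)_+\,R(G_x-x-1)\big].
\end{equation}
Here $G_x$ has the Gamma distribution with shape $x$ and scale $1$, and $R(t)$ is the expected number of independent Uniform$[0,1]$ variables needed for their sum to exceed $t$. When $X_0=c$, \eqref{eq:headline} reduces to $e^{-y}R(y)/y$. At $y=10$ this is $9.4\times10^{-5}$, while \eqref{eq:foxall} gives $0.135$.\\

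Foxall derives \eqref{eq:foxall} from a general exponential martingale estimate, and an estimate for semimartingales with sublinear drift also appears in his study of the naming game \cite{naming}. Without a bound on the jumps, the maximal inequality for supermartingales gives $1/y$, and this is optimal. Sharp stochastic Gronwall and Lenglart inequalities that allow arbitrarily large upward jumps are due to Geiss \cite{geiss} and to Geiss and Scheutzow \cite{geissscheutzow}. The closest exact result we know of with bounded jumps is that of Storopoli \cite{storopoli}. Sharpening Freedman \cite{freedman}, he finds the optimal tails of a sum of adapted $[0,1]$-valued variables at a fixed level, given a fixed budget for its compensator. In our problem the level moves, and each jump increases the rate at which later jumps are allowed.\\

The extremal process is a form of bold play \cite{dubinssavage} with a house limit \cite{wilkins}. Near the barrier it resembles the big jump construction of Hajek \cite{hajek}. The general scheme of the optimality proof, a chord inequality in space combined with convexity in time, is also used in \cite{storopoli}. We obtain the chord inequality by showing that the backward equation preserves convexity on the union of any two translates of the integers. To get the closed form, we differentiate the rescaled value function twice in the height of the barrier. The result vanishes wherever jumps are truncated, and satisfies an elementary recursion elsewhere.\\

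Section \ref{sec:main} defines the extremal process and states the main results. Section \ref{sec:app} derives Gamma and exponential bounds from them, compares them with the ordinary Yule process, and treats discrete time. The main results are proved in Section \ref{sec:proof}.\\

Our exact formulas require $X$ to be non-decreasing. Foxall's lemma has a variant in which monotonicity is replaced by a bound on the diffusivity. For that variant we find the best constant in the exponent, but not the exact tail.

\section{Definitions and Main Results}\label{sec:main}
Filtrations are assumed to satisfy the usual conditions, and rcll means right-continuous with left limits. Given $c>0$, say that a pair of processes $(X,m)$ is \emph{admissible} if
\begin{enumerate}[noitemsep]
\item $X$ is adapted, rcll and non-decreasing, $X_0>0$ is constant, and $X_t-X_{t^-}\le c$ for all $t$,
\item $m$ is predictable, rcll and non-decreasing, with $m_0=1$, and
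\item $Y=X/(X_0m)$ is a local supermartingale.
\end{enumerate}
We write $x=X_0/c$. If the drift of $X$ is at most $\ell_tX_t$ with $\ell\ge0$, then the product rule shows that the third condition holds with $m_t=\exp(\int_0^t\ell_sds)$. So the processes in \eqref{eq:foxall} are included, after conditioning on $X_0$ and, if the lifetime is finite, localizing. We also allow $m$ to be random and to have jumps.\\

To describe the extremal process, take $c=1$ and use the height $s$ of the barrier as the time variable. For $0<x<b$, the \emph{truncated Yule process} $(Z_s)_{s\ge b}$ starts from $Z_b=x$ and has the transitions
\begin{equation}\label{eq:trunc}
Z\to Z+d\quad\hbox{at rate}\quad \frac{Z}{sd},\quad\hbox{where}\quad d=1\wedge(s-Z),
\end{equation}
up to the time $T=\inf\{s:Z_s=s\}$, after which it stays constant. Thus it makes unit jumps while the barrier is out of reach, and otherwise can only jump exactly onto the barrier. In both cases its drift is $Z_s/s$. There is no explosion, since $Z_s\le s$ and every jump before $T$ has size $1$. For $b\le B\le\infty$ let
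$$V_B(x,b)=\P(T<B),\quad\hbox{and let}\quad V=V_\infty.$$

Our first result says that no admissible process does better than $Z$.

\begin{theorem}[Extremal process]\label{thm:extremal}
Let $y>1$ and $M\in(1,\infty]$. If $(X,m)$ is admissible and $m_t\le M$ for all $t$, then
\begin{equation}\label{eq:main}
\P(\sup_tY_t\ge y)\le V_{xyM}(x,xy).
\end{equation}
Conversely, let $c,x>0$, and let $m$ be deterministic, continuous and non-decreasing, with $m_0=1$ and limit $M$. Take $b=xy$ and $X_t=cZ_{bm_t}$. Then $(X,m)$ is admissible and equality holds in \eqref{eq:main}.
\end{theorem}

Next we evaluate the bound. Let $G_x$ have density $g_x(s)=s^{x-1}e^{-s}/\Gamma(x)$ on $(0,\infty)$. With $U_1,U_2,\dots$ independent and uniform on $[0,1]$, let
$$R(t)=\sum_{n\ge0}\P(U_1+\dots+U_n\le t).$$
Then $R(t)=0$ for $t<0$, and $R(t)=1+\int_{t-1}^tR(s)ds$ for $t\ge0$. So the right derivative of $R$ is $R'(t)=R(t)-R(t-1)$, and solving this equation gives the classical formula
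\begin{equation}\label{eq:R}
R(t)=\sum_{0\le k\le t}\frac{(k-t)^k}{k!}e^{t-k}.
\end{equation}
Here and below $k$ is an integer, $0^0=1$, and empty sums are zero.

\begin{theorem}[Infinite horizon]\label{thm:infinite}
For $0<x<b$,
$$V(x,b)=\frac1b\,\E\big[(G_x-b)_+\,R(G_x-x-1)\big].$$
In particular, $V(1,y)=e^{-y}R(y)/y$ for $y>1$.
\end{theorem}

If the total growth $M$ is finite, for instance because the process is stopped at a fixed time, the optimal bound is still explicit.

\begin{theorem}[Finite horizon]\label{thm:finite}
Let $0<x<b\le B<\infty$. If $B\le x+1$ then $V_B(x,b)=x(B-b)/(b(B-x))$. If $B>x+1$ then
$$V_B(x,b)=\frac1b\int_b^B(s-b)\,p_B(x,s)\,ds,$$
where, with $N=\lceil B-x\rceil-2$ and for $s<B$,
$$p_B(x,s)=\frac{s^{x-1}}{\Gamma(x)}\,\frac{\Gamma(x+N+2)}{B^{x+N}}\sum_{0\le k\le s-x-1}\frac{(x+1+k-s)^k}{k!}\,\frac{(B-x-1-k)^{N-k-1}}{(N-k)!}.$$
\end{theorem}

\section{Applications}\label{sec:app}
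We begin with some standard facts about $R$. Let $r(t)=R(t)-2t$ for $t\ge-1$. For $t\ge0$, Wald's identity shows that $r(t)$ is twice the mean overshoot of the sums $U_1+\dots+U_n$ over $t$. The overshoot lies in $[0,1]$, and by the renewal theorem \cite[Chapter XI]{feller} its mean tends to $\E[U_1^2]/(2\E[U_1])=1/3$. Therefore
\begin{equation}\label{eq:r}
0\le r\le2,\qquad 0\le R'\le4,\qquad\lim_{t\to\infty}r(t)=2/3,\qquad\lim_{t\to\infty}R'(t)=2.
\end{equation}

\noindent\textbf{Gamma tails.} The next result says that the optimal bound is nearly twice a Gamma tail, much as in the reflection principle for Brownian motion.

\begin{lemma}[Gamma tails]\label{lem:gamma}
For $x>0$ and $y>1$,
$$2\,\P(G_x>xy)\le V(x,xy)\le\frac2y\,\P(G_{x+1}>xy).$$
As $b\to\infty$, the ratio $V(x,b)/(2\P(G_x>b))$ is $1+O(b^{-1/2})$ uniformly in $x\in(0,b)$. For fixed $x$ it is $1+1/(3b)+o(1/b)$.
\end{lemma}

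\begin{proof}
Since $(sg_x(s))'=(x-s)g_x(s)$, integration by parts gives $\E[(G_x-b)_+(G_x-x)]=\E[G_x;G_x>b]$. Subtracting $\E[(G_x-b)_+]$ gives $\E[(G_x-b)_+(G_x-x-1)]=b\,\P(G_x>b)$. So Theorem \ref{thm:infinite} can be written
\begin{equation}\label{eq:reflect}
V(x,b)=2\,\P(G_x>b)+\frac1b\,\E\big[(G_x-b)_+\,r(G_x-x-1)\big].
\end{equation}
The two bounds follow from $0\le r\le2$ and $\E[G_x;G_x>b]=x\,\P(G_{x+1}>b)$.

By \eqref{eq:reflect}, the ratio lies between $1$ and $1+b^{-1}\E[G_x-b\mid G_x>b]$. Given $G_x>b$, the density of $G_x-b$ is proportional to $(1+u/b)^{x-1}e^{-u}$. This family has monotone likelihood ratio in $x$, so the conditional mean is at most its value at $x=b$. That value is $O(b^{1/2})$, because $G_b$ has mean and variance $b$ and $\P(G_b>b)\to1/2$. For fixed $x$ the conditional mean tends to $1$, and the last claim follows from $r\to2/3$.
\end{proof}

\noindent\textbf{Exponential bounds.} We can now say how far \eqref{eq:foxall} can be improved without changing its form. Let $I(y)=y-1-\log y$, and let $\kappa=0.7968\ldots$ be the positive solution of $1-\kappa=e^{-2\kappa}$.

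\begin{lemma}[Best exponent]\label{lem:exp}
For $x>0$ and $y>1$,
\begin{equation}\label{eq:exp}
V(x,xy)\le e^{-xI(y)}\le e^{-\kappa(y-2)x},
\end{equation}
and $x^{-1}\log V(x,xy)\to-I(y)$ as $x\to\infty$. The largest constant that can replace $1/4$ in \eqref{eq:foxall} is $\kappa$.
\end{lemma}

\begin{proof}
Let $b=xy$ and $\theta=b-x$, and for $s\ge b$ let $\lambda(s)=-\log(1-\theta/s)$, so that $s\lambda'=-(e^\lambda-1)$. Since $(e^{\lambda d}-1)/d\le e^\lambda-1$ for $0<d\le1$, \eqref{eq:trunc} shows that $e^{\lambda(s)Z_s}$ is a supermartingale. It starts at $y^x$, and is at least $e^\theta$ at time $T$ if $T<\infty$. This gives the first inequality.

The tangent to the convex function $I$ at $y^*=1/(1-\kappa)>2$ is $\kappa y+\log(1-\kappa)=\kappa(y-2)$, which gives the second. The limit follows from the first inequality, the lower bound of Lemma \ref{lem:gamma}, and Cram\'er's theorem for $G_x$. Taking $y=y^*$ and $x\to\infty$ rules out any constant larger than $\kappa$.
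\end{proof}

In the variant of \cite[Lemma 1]{foxall}, $X\ge0$ need not be monotone. Instead its drift $\mu$ and diffusivity $\sigma^2$ satisfy $\sigma^2\le C\mu$ and $\mu\le\ell X$, with $\ell\ge0$, and $x=X_0/\max(C,c)$. After scaling so that $\max(C,c)=1$, the drift of $e^{\lambda X}$ for fixed $\lambda>0$ is at most
$$e^{\lambda X}\big(\lambda\mu+(e^\lambda-1-\lambda)\sigma^2\big)\le e^{\lambda X}(e^\lambda-1)\ell X.$$
So $\exp(\lambda(bm_t)X_t)$ is again a supermartingale, and $\P(\sup_tY_t\ge y)$ obeys both bounds in \eqref{eq:exp}. The extremal process satisfies these hypotheses with $C=c$, so $\kappa$ is the best universal constant here too.\\

\noindent\textbf{The Yule process.} The extremal process depends on $y$ and makes jumps of varying size. Nevertheless, a single Markov chain with unit jumps is asymptotically extremal. The law below is closely related to Pyke's formula for the supremum of a Poisson process with drift \cite{pyke}, through Kendall's representation of the Yule process \cite{kendall}. See \cite{polya} for the corresponding question about P\'olya's urn. We give a short direct proof.

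\begin{lemma}[Yule process]\label{lem:yule}
Let $X$ start at $x>0$ and increase by $1$ at rate $X$, and let $m_t=e^t$. Then for $y>1$,
$$\P(\sup_tY_t\ge y)=\E[R'(G_x-x);\,G_x>xy].$$
The ratio of this probability to $V(x,xy)$ tends to $1$ as $x(y-1)\to\infty$.
\end{lemma}

\begin{proof}
Let $F(x,b)=\int_{[x,b]}g_x(s)\,dR(s-x)$, which is $0$ for $b<x$. Since $dR$ has a unit atom at $0$,
$$F(x,b)=g_x(x)+\E[R'(G_x-x);\,G_x\le b]\quad\hbox{for}\quad b\ge x.$$
We claim that $F(x,b)-F(x+1,b)=g_{x+1}(b)R'(b-x)$ for $b\ge x$. This holds at $b=x$ because $g_x(x)=g_{x+1}(x)$. For $b>x$, using $g_{x+1}'=g_x-g_{x+1}$ and $R'(t)=R(t)-R(t-1)$, both sides have the Stieltjes differential
$$g_x(b)R'(b-x)\,db-g_{x+1}(b)\,dR(b-x-1),$$
which proves the claim. Since $xg_{x+1}(b)=bg_x(b)$, it follows that
$$b\,\partial_bF(x,b)+x\big(F(x+1,b)-F(x,b)\big)=0\quad\hbox{for a.e.}\quad b>x.$$

Let $b_t=xye^t$ and $\tau=\inf\{t:X_t>b_t\}$. Then $F(X_{t\wedge\tau},b_{t\wedge\tau})$ is a bounded martingale that vanishes from time $\tau$ on. The martingale $e^{-t}X_t$ converges a.s., and since $X_t-x$ is negative binomial, the limit has the law of $G_x$. So a.s.\ on $\{\tau=\infty\}$, $X_t\to\infty$ and $\lim X_t/b_t<1$. On this event, \eqref{eq:r} and the central limit theorem give $F(X_t,b_t)\to2\cdot\frac12=1$. Therefore $\P(\sup_tY_t\le y)=F(x,xy)$. As $\sup_tY_t$ is finite and $F(x,\cdot)$ is continuous on $(x,\infty)$, the formula follows. The last statement follows from $R'\to2$ and Lemma \ref{lem:gamma}.
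\end{proof}

The following table compares these quantities for $x=1$, with entries rounded.
\begin{center}
\begin{tabular}{l l l l l}
 & $y=2$ & $y=3$ & $y=5$ & $y=10$\\
\hline
bound \eqref{eq:foxall} & $1$ & $0.779$ & $0.472$ & $0.135$\\
optimal bound $V(1,y)$ & $0.316$ & $0.111$ & $0.0144$ & $9.38\times10^{-5}$\\
Yule process & $0.264$ & $0.099$ & $0.0135$ & $9.08\times10^{-5}$
\end{tabular}
\end{center}

\noindent\textbf{Discrete time.} The same bound holds, and is again optimal, for sequences.

\begin{lemma}[Discrete time]\label{lem:discrete}
Let $(X_n)$ and $(\ell_n)$ be adapted sequences with $X_0=x>0$, $\ell_n\ge0$,
$$0\le X_{n+1}-X_n\le1\quad\hbox{and}\quad\E[X_{n+1}-X_n\mid\F_n]\le\ell_nX_n.$$
Let $m_n=\prod_{k<n}(1+\ell_k)$. For $y>1$, the supremum of $\P(\sup_nX_n/m_n\ge xy)$ over all such sequences is $V(x,xy)$.
\end{lemma}

\begin{proof}
The pair $(X_{\lfloor t\rfloor},m_{\lfloor t\rfloor})$ is admissible, which gives the upper bound. For the lower bound, take $b>xy$ and $\ell_n=\ep$. Let $X_n=Z_{b(1+\ep)^n}$, except that the first increment exceeding $1$, and all later ones, are replaced by $0$. Since $Z_s/s$ is a supermartingale, the hypotheses hold. A path of $Z$ with $T<\infty$ has finitely many jumps, so for small enough $\ep$ no increment is replaced and $\sup_nX_n/m_n\ge b/(1+\ep)\ge xy$. By Fatou's lemma the supremum is at least $V(x,b)$. Now let $b\downarrow xy$.
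\end{proof}

For example, in the preferential attachment tree with $n$ edges, a vertex of degree $D$ receives the next edge with probability $D/(2n)$. So the probability that the degree of a given leaf ever reaches $y>1$ times its expected value is at most $e^{-y}R(y)/y$, whatever the size of the starting tree.

\section{Proofs}\label{sec:proof}
We first derive the backward equations. Fix $B<\infty$ and write $v=V_B$. Extend $v$ by setting $v(x,b)=1$ for $x\ge b$, and let
$$w(x,b)=b\,v(x,b)\quad\hbox{and}\quad\D=\{(x,b):0<x\le b\le B,\ x<B\}.$$
Note that $w(x,B)=0$ for $x<B$.

Let $a=(x+1)\wedge B$. Up to time $a$, any jump from $x$ lands on the barrier. For $x<b\le a$, the probability of no jump during $[b,a]$ is
$$\exp\Big(-\int_b^a\frac{x\,ds}{s(s-x)}\Big)=\frac{1-x/b}{1-x/a}.$$
By the Markov property,
\begin{equation}\label{eq:near}
w(x,b)=b-A(x)(b-x)\quad\hbox{for}\quad x\le b\le a,\quad\hbox{where}\quad A(x)=\frac{a-w(x,a)}{a-x}.
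\end{equation}
Further from the barrier, conditioning on the first jump gives
\begin{equation}\label{eq:far}
v(x,b)=\int_b^Bxb^xs^{-x-1}v(x+1,s)\,ds\quad\hbox{for}\quad x+1\le b\le B.
\end{equation}

These equations show that $v$ is continuous on $\D$. Indeed, on $\{x\ge B-1\}$ it is given by \eqref{eq:near} with $A(x)=B/(B-x)$. If it is continuous on $\D\cap\{x\ge B-j\}$, then \eqref{eq:far} and bounded convergence give continuity on $\D\cap\{B-j-1\le x\le b-1\}$, and \eqref{eq:near} extends this to $\D\cap\{x\ge B-j-1\}$. It follows that $A$ is continuous on $(0,B)$.

On $\D$ define
$$H(x,b)=\begin{cases}A(x)&\hbox{if }b\le x+1,\\ w(x+1,b)-w(x,b)&\hbox{if }b\ge x+1.\end{cases}$$
The two expressions agree at $b=x+1$. For $x<b$, $H(x,b)$ is the slope of the chord of $w(\cdot,b)$ from $x$ to $(x+1)\wedge b$. The function $H$ is jointly continuous on $\D\cap\{b<B\}$, and is continuous in $b\in[x,B]$ for each $x$. Its terminal value is
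\begin{equation}\label{eq:Hterm}
H(x,B)=\frac{B}{B-x}\,\1(x\ge B-1).
\end{equation}
Differentiating \eqref{eq:near} and \eqref{eq:far}, we find that $w(x,\cdot)$ is $C^1$ on $[x,B]$, with
\begin{equation}\label{eq:back}
b\,\partial_bw=w-xH,\quad\hbox{or equivalently}\quad\partial_bv=-xH/b^2.
\end{equation}
Applying \eqref{eq:back} at $x$ and at $x+1$ gives, for $b\ne x+1$,
\begin{equation}\label{eq:Hback}
b\,\partial_bH(x,b)=-(x+1)\big(H(x+1,b)-H(x,b)\big)\1(b>x+1),
\end{equation}
and differentiating \eqref{eq:back} gives, again for $b\neq x+1$,
\begin{equation}\label{eq:second}
b\,\partial_b^2w=-x\,\partial_bH.
\end{equation}

The main step towards Theorem \ref{thm:extremal} is to show that, per unit of drift, no jump gains more than the one made by $Z$.

\begin{lemma}[Chord inequality]\label{lem:chord}
For each $x<B$, the function $b\mapsto H(x,b)$ is non-negative and non-increasing. Moreover, for $(x,b)\in\D$ and $0\le u\le1$,
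\begin{equation}\label{eq:chord}
w(x+u,b)\le w(x,b)+uH(x,b).
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$ and $u\in(0,1)$. For $k\ge0$ let $x_{2k}=x+k$ and $x_{2k+1}=x+u+k$, so that $(x_i)$ is increasing and $x_{i+2}=x_i+1$. We claim that for each $b\in(x,B]$, the restriction of $w(\cdot,b)$ to the finite set $\{x_i:x_i<b\}\cup\{b\}$ is convex.

Let $J_n=(x_{n-1},x_n]\cap(0,B]$ and suppose $b\in J_n$. The points of the set are $\xi_i=x_i$ for $i<n$, and $\xi_n=b$. For $0\le i<n$ define the gaps and slopes
$$h_i=\xi_{i+1}-\xi_i\quad\hbox{and}\quad\sigma_i=\big(w(\xi_{i+1},b)-w(\xi_i,b)\big)/h_i.$$
Let $\delta_i=\sigma_{i+1}-\sigma_i$ for $i\le n-2$, and put $\delta_{n-1}=h_n=0$. The claim is that $\delta_i\ge0$ for every $i$. The chord defining $H(x_i,b)$ ends at $\xi_{(i+2)\wedge n}$, so
\begin{equation}\label{eq:Hslope}
H(x_i,b)=\sigma_i+\lambda_i\delta_i\quad\hbox{for}\quad i<n,\quad\hbox{where}\quad\lambda_i=\frac{h_{i+1}}{h_i+h_{i+1}}.
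\end{equation}

Let a dot denote $-b\,\partial_b$, which corresponds to running $b$ downwards. By \eqref{eq:near}, $\sigma_{n-1}=A(x_{n-1})$ is constant on $J_n$. For $i\le n-2$, \eqref{eq:back} and \eqref{eq:Hslope} give
$$\dot\sigma_i=-\sigma_i+\frac{x_{i+1}(\sigma_i+\delta_i+\lambda_{i+1}\delta_{i+1})-x_i(\sigma_i+\lambda_i\delta_i)}{h_i}=\alpha_i\delta_i+\beta_i\delta_{i+1},$$
where $\alpha_i=(x_{i+1}-\lambda_ix_i)/h_i$ and $\beta_i=x_{i+1}\lambda_{i+1}/h_i\ge0$. Therefore $\dot\delta_{n-2}=-\alpha_{n-2}\delta_{n-2}$ if $n\ge2$, and
$$\dot\delta_i=-\alpha_i\delta_i+(\alpha_{i+1}-\beta_i)\delta_{i+1}+\beta_{i+1}\delta_{i+2}\quad\hbox{for}\quad i\le n-3.$$
The gaps alternate between $u$ and $1-u$, except that the last may be shorter. Thus $h_{i+2}\le h_i$, and for $i\le n-3$,
$$\alpha_{i+1}\ge\frac{x_{i+1}(1-\lambda_{i+1})}{h_{i+1}}=\frac{x_{i+1}}{h_{i+1}+h_{i+2}}\ge\frac{x_{i+1}}{h_{i+1}+h_{i+2}}\cdot\frac{h_{i+2}}{h_i}=\beta_i.$$
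Suppose that all the $\delta_i$ are non-negative at the right endpoint of $J_n$. By downward induction on $i$ we get $\dot\delta_i\ge-\alpha_i\delta_i$ on $J_n$, and hence, using an integrating factor, $\delta_i\ge0$ on $J_n$.

The claim holds at $b=B$, where $w(\xi_i,B)=0$ for $i<n$ and $w(\xi_n,B)=B$. If $n\ge2$ and $b\downarrow x_{n-1}$, then by continuity of $w$ on $\D$, the slopes $\sigma_0,\dots,\sigma_{n-2}$ converge to the slopes at the right endpoint of $J_{n-1}$. So the claim passes from $J_n$ to $J_{n-1}$, and it holds for all $b\in(x,B]$.

If $b>x+1$ then $n\ge3$, and \eqref{eq:Hslope} gives $H(x,b)\le\sigma_1\le\sigma_2\le H(x+1,b)$. By \eqref{eq:Hback}, $H(x,\cdot)$ is non-increasing, and then by \eqref{eq:Hterm} it is non-negative.

It remains to prove \eqref{eq:chord}. If $0<u<1\wedge(b-x)$, it says that $\sigma_0\le H(x,b)$, which follows from \eqref{eq:Hslope} and $\delta_0\ge0$. It is an equality for $u=0$ and for $u=1\wedge(b-x)$. For $u\ge b-x$ the left-hand side is constant in $u$, while the right-hand side is non-decreasing.
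\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extremal}]
By scaling we may take $c=1$. Suppose first that $M<\infty$, and let $B=xyM$.

We begin with a deterministic inequality. Let $0<z\le s\le s'<B$ and $z\le z'\le z+1$. By \eqref{eq:chord},
$$v(z',s')-v(z,s')\le H(z,s')\,\frac{z'-z}{s'}.$$
By \eqref{eq:back} and the monotonicity of $H(z,\cdot)$,
$$v(z,s')-v(z,s)=-\int_s^{s'}\frac{zH(z,b)}{b^2}\,db\le H(z,s')\Big(\frac z{s'}-\frac zs\Big).$$
Adding the two,
\begin{equation}\label{eq:step}
v(z',s')-v(z,s)\le H(z,s')\Big(\frac{z'}{s'}-\frac zs\Big).
\end{equation}

Fix $y'\in(1,y)$, and let $b_t=xy'm_t$ and $\tau=\inf\{t:X_t\ge b_t\}$. Then $b_t\le xy'M<B$, and $X/b=Y/y'$ is a local supermartingale of locally finite variation. We claim that on each path,
\begin{equation}\label{eq:path}
v(X_{t\wedge\tau},b_{t\wedge\tau})\le v(x,xy')+\int_{(0,t\wedge\tau]}H(X_{s^-},b_s)\,d(X/b)_s.
\end{equation}
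Given $\ep\in(0,1)$, choose $0=t_0<\dots<t_k=t\wedge\tau$ so that $X$ and $b$ increase by at most $\ep$ on each interval $[t_{j-1},t_j)$. Apply \eqref{eq:step} to the values of $(X,b)$ at $t_{j-1}$ and $t_j^-$, then to the values at $t_j^-$ and $t_j$, and sum over $j$. This gives \eqref{eq:path}, except that on each open interval $(t_{j-1},t_j)$ the integrand is replaced by $H(X_{t_{j-1}},b_{t_j^-})$. All arguments of $H$ lie in the compact set $\{(z,s):x\le z\le s\le xy'M\}$, on which $H$ is uniformly continuous. Letting $\ep\to0$ proves \eqref{eq:path}.

The integrand in \eqref{eq:path} is predictable, bounded and non-negative, so the integral is a local supermartingale. By \eqref{eq:path} it is at least $-1$, so its expectation is at most $0$. The left-hand side of \eqref{eq:path} is non-negative and equals $1$ on $\{\tau\le t\}$. Hence
$$\P(\sup_tY_t\ge y)\le\P(\tau<\infty)\le v(x,xy'),$$
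and letting $y'\uparrow y$ gives \eqref{eq:main}.

Now let $M=\infty$. A predictable non-decreasing rcll process started at $1$ is locally bounded \cite[I.3.10]{js}, so there are stopping times $\tau_n\uparrow\infty$ such that each stopped process $m^{\tau_n}$ is bounded by a constant. Applying the finite case to $(X^{\tau_n},m^{\tau_n})$ and using $V_B\le V$,
$$\P(\sup_tY_t\ge y)\le\lim_{n\to\infty}\P(\sup_{t\le\tau_n}Y_t\ge y')\le V(x,xy')\quad\hbox{for}\quad1<y'<y.$$
By \eqref{eq:second} and Lemma \ref{lem:chord}, $b\mapsto bV_B(x,b)$ is convex. Its limit $bV(x,b)$ is therefore convex, hence continuous, on $(x,\infty)$. So we can again let $y'\uparrow y$.

For the converse, $Z_s/s$ is a bounded supermartingale, since it has zero drift before $T$ and decreases afterwards. So $(X,m)$ is admissible in the time-changed filtration. We have $Y_t=yZ_s/s$ with $s=xym_t$, and $s$ takes every value in $[xy,xyM)$. Thus $Y$ reaches $y$ on the event $\{T<xyM\}$, which has probability $V_{xyM}(x,xy)$.
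\end{proof}

We treat the finite horizon next, since Theorem \ref{thm:infinite} is obtained from it as a limit.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
If $B\le x+1$, the formula is \eqref{eq:near} with $A(x)=B/(B-x)$. In general let
$$\phi(x,b)=\Gamma(x)\,b^{1-x}\,\partial_b^2w(x,b).$$
By \eqref{eq:near}, $\phi(x,b)=0$ for $b<x+1$. Suppose $B>x+1$. By \eqref{eq:Hback} and \eqref{eq:second}, on $[x+1,B]$ we can take $\phi(x,\cdot)$ to be the continuous, piecewise $C^1$ function
$$\phi(x,b)=\Gamma(x+2)\,b^{-x-1}\big(H(x+1,b)-H(x,b)\big).$$
When we differentiate this, \eqref{eq:Hback} shows that the terms coming from $b^{-x-1}$ and from $H(x,b)$ cancel. Using \eqref{eq:second} at $x+1$, for a.e.\ $b\in(x+1,B)$,
\begin{equation}\label{eq:phi}
\partial_b\phi(x,b)=\Gamma(x+2)\,b^{-x-1}\,\partial_bH(x+1,b)=-\phi(x+1,b).
\end{equation}
Let $L=B-x-1$, so that $N=\lceil L\rceil-1$. By \eqref{eq:Hterm},
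\begin{equation}\label{eq:phiterm}
\phi(x,B)=\frac{\Gamma(x+2)}{B^xL}\,\1(N=0).
\end{equation}

To solve these equations, define for $t\le L$
$$\rho_L(t)=\sum_{0\le k\le t\wedge N}\frac{(k-t)^k}{k!}\,\frac{(L-k)^{N-k-1}}{(N-k)!}.$$
This function vanishes for $t<0$ and is continuous on $[0,L]$. If $N=0$, it equals $1/L$ on $[0,L]$. If $N\ge1$, termwise differentiation gives $\rho_L'(t)=-\rho_{L-1}(t-1)$ for non-integer $t\in(0,L)$, and
$$\rho_L(L)=\frac1{N!}\sum_{k=0}^N(-1)^k\binom Nk(L-k)^{N-1}=0,$$
because the sum is an $N$th difference of a polynomial of degree $N-1$. Replacing $x$ by $x+1$ lowers both $L$ and $N$ by $1$, and so leaves $x+N$ unchanged. By \eqref{eq:phi}, \eqref{eq:phiterm} and induction on $N$,
$$\phi(x,b)=\frac{\Gamma(x+N+2)}{B^{x+N}}\,\rho_L(b-x-1).$$
In other words, $\partial_b^2w(x,b)=p_B(x,b)$ for a.e.\ $b\in(x,B)$.

Finally, $w(x,B)=0$, and $\partial_bw(x,B)=0$ by \eqref{eq:Hterm} and \eqref{eq:back}. Since $\partial_bw(x,\cdot)$ is continuous and piecewise $C^1$, Taylor's formula gives $w(x,b)=\int_b^B(s-b)p_B(x,s)ds$.
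\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
Fix $x$ and let $B\to\infty$, so that $N/B\to1$. For each $k$,
$$\frac{\Gamma(x+N+2)}{B^{x+N}}\,\frac{(B-x-1-k)^{N-k-1}}{(N-k)!}=\frac{\Gamma(x+N+2)}{(N-k)!\,B^{x+k+1}}\Big(1-\frac{x+1+k}B\Big)^{N-k-1}\to e^{-(x+1+k)}.$$
Comparing with \eqref{eq:R}, we see that $p_B(x,s)$ converges, uniformly on bounded subsets of $[x,\infty)$, to
$$p(s)=g_x(s)R(s-x-1).$$
By Theorem \ref{thm:finite}, $bV_B(x,b)-\int_x^b(b-s)p_B(x,s)ds$ is an affine function of $b\in(x,B)$. Since $V_B\uparrow V$, the function $bV(x,b)-\int_x^b(b-s)p(s)ds$ is affine on $(x,\infty)$. The function
$$W(b)=\int_b^\infty(s-b)p(s)\,ds=\E\big[(G_x-b)_+\,R(G_x-x-1)\big]$$
also has second derivative $p$, so $bV(x,b)-W(b)$ is affine on $(x,\infty)$.

Clearly $W(b)\to0$ as $b\to\infty$. By \eqref{eq:trunc}, the drift of $Z(Z+1)$ before time $T$ is
$$Z(2Z+1+d)/s\le2Z(Z+1)/s,$$
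so $Z_s(Z_s+1)/s^2$ is a supermartingale. It is at least $1$ at time $T$ if $T<\infty$, so $bV(x,b)\le x(x+1)/b\to0$. An affine function that tends to $0$ vanishes identically, and therefore $bV(x,b)=W(b)$.

For the last statement, let $f(b)=e^{-b}R(b)$. On $(1,\infty)$, the derivative $f'(b)=-e^{-b}R(b-1)$ is locally absolutely continuous, and $f''(b)=e^{-b}R(b-2)$ a.e. This is $p(b)$ when $x=1$. Since $f(b)\to0$ as $b\to\infty$, it follows that $f=W$ on $(1,\infty)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{freedman}
D.~Freedman.
\newblock Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\newblock \emph{Ann. Probab.}, 1:910--925, 1973.
\end{thebibliography}

\end{document}
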